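\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\cHtwo}{{\mathcal H}_2}
\newcommand{\cHinf}{{\mathcal H}_\infty}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\Est}{{\mathcal E}^{\rm st}}
\newcommand{\Efr}{{\mathcal E}^{\rm free}}
\newcommand{\Ch}{\widehat{\mathbb C}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\real}{\operatorname{Re}}
\newcommand{\imag}{\operatorname{Im}}
\newcommand{\pf}{\noindent{\bf Proof:} }

\title{Stability Can Cost Half of the Interpolation Conditions in\\ Weighted-$\cHtwo$ Model Reduction, at Every Large Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We construct a stable, infinite-dimensional SISO system whose poles accumulate on two segments $K$ of the imaginary axis, and which has two properties. First, a stable model of order $r$ can interpolate it at only $r+o(r)$ points outside a fixed neighborhood of $K$, however the points are chosen. Second, on every bounded frequency band disjoint from $K$, the optimal weighted-$\cHtwo$ error of stable models decays at exactly Walsh's rate for fixed poles. Unstable models converge faster than any geometric sequence. Thus the Parfenov--Prokhorov theorem, which guarantees the square of Walsh's rate along a subsequence, fails for stable models by the largest possible margin.

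Both limitations persist, up to a factor $1+\theta$ in the count and in the exponent, for exponentially stable systems with small enough damping. They also hold for finite-dimensional systems and rational weights over a range of orders. Conversely, a positive stability margin always restores an explicit part of the lost rate along a subsequence.
\end{abstract}

\section{Introduction}

Let $G$ be the transfer function of a stable single input/single output (SISO) system of large or infinite order. A reduced model of order $r$ has the form
\[
\dot{\mathbf x}_r(t)=\mathbf A_r\mathbf x_r(t)+\mathbf b_r u(t),\qquad y_r(t)=\mathbf c_r^T\mathbf x_r(t),
\]
with transfer function $G_r(s)=\mathbf c_r^T(s\mathbf I-\mathbf A_r)^{-1}\mathbf b_r$. We call a proper rational function \emph{stable} if its poles lie in the open left half plane.

The function $G_r$ has $2r$ parameters: $r$ poles and $r$ residues. When only some frequencies matter, one would like to spend all $2r$ on those frequencies and still obtain a stable model. This paper shows that, for a fixed system, the freedom to choose the poles can be asymptotically useless for this purpose.

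\subsection{Interpolation and Stability}

Two-sided rational Krylov projection generically matches $G$ at $2r$ prescribed points, but the result may be unstable. Methods that guarantee stability, such as those of \cite{prima,isrk}, match about $r$ prescribed values. That many are always attainable, since one may fix a stable denominator and solve for the numerator. Unweighted $\cHtwo$-optimal models are stable and meet $2r$ conditions, but their interpolation points are the mirror images of their own poles \cite{irka}.

For the weighted problem, Ani\'c, Beattie, Gugercin and Antoulas \cite{abga} proposed a compromise. Their algorithm W-IRKA keeps $r$ points at the mirror images of the reduced poles, and selects the other $r$ from the dominant poles of the system and of the weight. Later methods aim at the first-order optimality conditions \cite{nowi,zulf}. The design of W-IRKA raises a basic question: can substantially more than $r$ conditions be placed where the weight calls for them, without losing stability?

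For a single order the answer is no, for a simple reason. A stable system can share its first $M$ moments with $1/(s-1)$. If $r<M-1$, a stable model of order $r$ then matches at most $r+1$ moments. (See \cite{bl} for the stability of partial realizations.) This argument says nothing about larger $r$, so it leaves open the usual remedy of raising the order until a good stable model appears. The counterexamples of Lubinsky \cite{lub} and Buslaev \cite{bus} to the Baker--Gammel--Wills conjecture do concern all large orders. They treat exact diagonal Pad\'e approximants at one point, whereas here the points may be moved and conditions may be dropped.

\subsection{Weighted Model Reduction on a Band}

A \emph{band} $E$ is a finite union of nondegenerate compact intervals of the imaginary axis, symmetric about $0$. A \emph{weight} on $E$ is a bounded function $W$ with $\log|W|\in L^4(E)$. Every nonzero rational $W\in\cHinf$ qualifies. Put
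\[
\|H\|_{E,W}=\Big(\frac1{2\pi}\int_{\imath\omega\in E}|H(\imath\omega)W(\imath\omega)|^2\,d\omega\Big)^{1/2}.
\]
For $W=1$ this is the frequency-limited $\cHtwo$ norm, as in \cite{pl}. For $W\in\cHinf$ it is a lower bound for the weighted norm $\|HW\|_{\cHtwo}$ of \cite{abga}.

Let $\Est_r$ be the infimum of $\|G-G_r\|_{E,W}$ over stable $G_r$ of order at most $r$. Let $\Efr_r$ be the infimum with no restriction on the poles. Our lower bounds allow complex coefficients and a feedthrough term. Our upper bounds use real, strictly proper models.

Let $g$ be the Green function of $\Ch\setminus E$, extended by zero on $E$. For a compact set $F$ disjoint from $E$, define
\[
V(E,F)=\min_\varrho\iint g(s,t)\,d\varrho(s)\,d\varrho(t),
\]
where $\varrho$ runs over the probability measures on $F$. This is the reciprocal of the condenser capacity \cite{st}. If $G$ is holomorphic in $\Ch\setminus F$, then
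\begin{equation}\label{classical}
\limsup_{r\to\infty}(\Efr_r)^{1/r}\le e^{-V(E,F)},\qquad
\liminf_{r\to\infty}(\Efr_r)^{1/r}\le e^{-2V(E,F)}.
\end{equation}
Both bounds hold even in the uniform norm on $E$. The first is due to Walsh \cite{walsh,bagby} and uses poles chosen without reference to $G$. The second was conjectured by Gonchar and proved by Parfenov \cite{parf} and, in general, by Prokhorov \cite{prok}; see \cite{factor} for a recent discussion. It says that free poles double the exponent at infinitely many orders. It gives no control over where those poles lie.

\medskip\noindent{\bf Why stability matters: controller reduction.}
Suppose a stable controller $G$ stabilizes a plant $P$. The small-gain test used in \cite{abga} weights $G-G_r$ by $W=P(1+PG)^{-1}$, and it applies only when $G_r$ is stable too. The relevant quantity is then $\Est_r$.

\medskip
For a pair of segments $K$ on the imaginary axis, we construct one stable system, meromorphic off $K$, with the following properties.
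\begin{itemize}
\item Stable models of order $r$ meet only $r+o(r)$ interpolation conditions outside any fixed neighborhood of $K$ (Theorem~\ref{thm:interp}).
\item For every band $E$ disjoint from $K$ and every weight on $E$, we have $(\Est_r)^{1/r}\to e^{-V(E,K)}$ and $(\Efr_r)^{1/r}\to0$ (Theorem~\ref{thm:rate}).
\end{itemize}
These are worst-case results, and the construction uses light damping. Theorem~\ref{thm:damp} shows that light damping is necessary for the complete loss of the factor two.

\section{Limits of stable weighted-$\cHtwo$ model reduction}

The building block is Runge's pole shifting: a truncated expansion of an unstable mode about a stable point. Truncated expansions are also a classical way to plant poles in Pad\'e approximants \cite{wallin}. The new ingredient is the way the blocks overlap. We arrange that, at every order $r$, many blocks at different frequencies are still indistinguishable from unstable modes. The blocks that can already be distinguished have only $o(r)$ states in total.

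\subsection{A stable system that imitates unstable ones}

Fix $0<\alpha<\beta$, and set
\[
K=\{\imath\omega:\alpha\le|\omega|\le\beta\},\qquad
\Omega_d=\{s\in\mathbb C:\dist(s,K)\ge d\}\cup\{\infty\}.
\]
Let $\ell$ be a positive integer or $\infty$, and let $\ell_j=\min(j,\ell)$. With $\{x\}$ the fractional part of $x$, define
\begin{gather*}
\gamma_j=\exp(-\ell_j^{2/3}),\qquad
\mu_j=\exp\Big(\sum_{i=1}^j\ell_i^{-1/2}\Big),\qquad
m_j=\lceil\mu_j\rceil,\qquad
c_j=\exp(-j^2-3\gamma_jm_j),\\
t_j=\alpha+(\beta-\alpha)\{j\sqrt2\},\qquad
a_j=\imath t_j+\gamma_j^2,\qquad b_j=\imath t_j-\gamma_j .
\end{gather*}
The $j$th block is
\begin{equation}\label{block}
h_j(s)=\frac{c_j}{s-a_j}\left[1-\Big(\frac{a_j-b_j}{s-b_j}\Big)^{m_j}\right]
=c_j\sum_{k=1}^{m_j}\frac{(a_j-b_j)^{k-1}}{(s-b_j)^k}.
\end{equation}
Its only pole is the stable point $b_j$. Write $h^*(s)=\overline{h(\bar s)}$, and let
\begin{equation}\label{system}
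G^{(\ell)}=\sum_{j\ge j_*}(h_j+h_j^*),
\end{equation}
where $j_*=1$ if $\ell=\infty$ and $j_*=\ell$ otherwise.

\begin{lem}\label{lem:stable}
$G^{(\ell)}$ is real, vanishes at $\infty$, lies in $\cHtwo\cap\cHinf$, and has an integrable impulse response. The function $G^{(\infty)}$ is meromorphic in $\Ch\setminus K$, with all poles in the open left half plane. For finite $\ell$, $G^{(\ell)}$ is holomorphic outside
\[
K_\ell=\{s:\dist(s,K-\gamma_\ell)\le\gamma_\ell(1-\gamma_\ell)\}\subset\{\real s\le-\gamma_\ell^2\}.
\]
\end{lem}

\pf We have $a_j-b_j=\gamma_j(1+\gamma_j)$. Since $\gamma_j\le1/e$, also $(1+\gamma_j)/(1-\gamma_j)\le e^{3\gamma_j}$. Summing the geometric series in (\ref{block}) gives
\[
|h_j(s)|\le c_j\gamma_j^{-2}e^{3\gamma_jm_j}\le\exp(-j^2+2j^{2/3})
\qquad\text{if } |s-b_j|\ge\gamma_j(1-\gamma_j).
\]
The impulse response of $(s-b_j)^{-k}$ has $L^1$ norm $\gamma_j^{-k}$. So the same bound holds for the $L^1$ norm of the impulse response of $h_j$. These bounds are summable.

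The excluded discs lie in the open left half plane. They accumulate only on $K$ if $\ell=\infty$, and they lie in $K_\ell$ otherwise. Finally, a function in $\cHinf$ that is holomorphic and zero at $\infty$ belongs to $\cHtwo$. $\Box$

\medskip
Given $r$, let $j_0\ge j_*$ be the first index with $m_{j_0}\ell_{j_0}^{7/12}\ge r$. Put
\[
\nu=\ell_{j_0},\qquad \eta=\nu^{-1/12},\qquad
\cA=\{a_j,\ \bar a_j:\ j_0\le j<j_0+\nu\}.
\]
If $\ell=\infty$, then $\nu\to\infty$ as $r\to\infty$. If $\ell$ is finite, then $\nu=\ell$.

We use one convention through Section~\ref{sec:rate}. Constants $C$ may depend on $\alpha,\beta,d,E,W$, but not on $r$ or $\ell$. Estimates are asserted for $\nu$ above a threshold depending on the same data, and for $r$ above a threshold that may also depend on $\ell$.

The distance from $k\sqrt2$ to the integers is at least $1/(4k)$ for $k\ge1$. Hence
\begin{equation}\label{sep}
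|t_i-t_j|\ge\frac{\beta-\alpha}{4|i-j|}\qquad(i\ne j).
\end{equation}

\begin{lem}\label{lem:split}
Let $d>0$. Then $G^{(\ell)}=U+\Delta$, where:
\begin{enumerate}
\item[(i)] $U$ is real, rational and strictly proper. Its order is at most $C\eta r$, and it has no imaginary poles.
\item[(ii)] $U$ has at most $Cr^{2/3}$ unstable poles. They are simple, and their mutual distances are at least $1/(Cr)$. Each $a\in\cA$ is one of them, with residue $c_a\ge e^{-C\eta r}$.
\item[(iii)] $\Delta$ is holomorphic on $\Omega_d$, and $|\Delta|\le Ce^{-r/(2\eta)}$ there.
\end{enumerate}
\end{lem}

\pf For large $r$ we have $j_0>j_*$. The minimality of $j_0$ and the bounds $\mu_j\le e\mu_{j-1}$ and $\mu_j\ge e^{\sqrt j}$ give
\begin{equation}\label{size}
r\nu^{-7/12}\le m_{j_0}\le Cr\nu^{-7/12},\qquad \nu\le j_0\le1+\log^2r .
\end{equation}
In particular, for large $r$,
\begin{equation}\label{small}
r^{2/3}\log r\le\eta r.
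\end{equation}
Let $j_1=\lceil r^{2/3}\rceil$, which exceeds $j_0+\nu$, and define
\[
U=\sum_{j_*\le j<j_0}(h_j+h_j^*)+\sum_{j_0\le j<j_1}\Big(\frac{c_j}{s-a_j}+\frac{c_j}{s-\bar a_j}\Big).
\]

For $j<j_0$ we have $m_j\le2\mu_j\le2\mu_{j_0}e^{-(j_0-j)/\sqrt\nu}$. So the first sum has order at most $4\sqrt\nu\,\mu_{j_0}\le C\eta r$. The second has order at most $2j_1$. This proves (i).

The separation in (ii) follows from (\ref{sep}) and $|a_i-\bar a_j|\ge2\alpha$. For $j_0\le j<j_0+\nu$,
\[
\log(1/c_j)=j^2+3\gamma_jm_j\le4j_0^2+6e^{-\nu^{2/3}}e^{\sqrt\nu}\mu_{j_0}\le C\eta r .
\]

For (iii), take $\nu$ so large that $\gamma_{j_0}\le\min(d/2,d^2/16)$. Let $s\in\Omega_d$ and $j\ge j_0$. Then $|s-a_j|\ge d/2$ and $|a_j-b_j|/|s-b_j|\le4\gamma_j/d\le\gamma_{j_0}^{1/2}$. By (\ref{block}) and (\ref{size}),
\[
\Big|h_j(s)-\frac{c_j}{s-a_j}\Big|\le\frac{2c_j}{d}\exp\big(-\tfrac12m_{j_0}\nu^{2/3}\big)\le\frac{2c_j}{d}\,e^{-r/(2\eta)},
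\qquad |h_j(s)|\le\frac{4c_j}{d}.
\]
Sum the first bound over $j_0\le j<j_1$ and the second over $j\ge j_1$. The latter sum is at most $C\exp(-r^{4/3})$, which is small enough by (\ref{small}). The conjugate blocks obey the same bounds. $\Box$

\medskip
The next lemma says that no stable pole can be close to much of $\cA$.

\begin{lem}\label{lem:spread}
(a) If $0<\tau\le1$ and $\real\lambda\le0$, then
\[
\frac1\nu\sum_{a\in\cA}\log^+\frac{\tau}{|a-\lambda|}\le C(\tau+\nu^{-1/3}).
\]
(b) Let $E$ be a band disjoint from $K$, and let $\varepsilon>0$. If $\nu$ is large enough, depending also on $\varepsilon$, there is a probability vector $(w_a)_{a\in\cA}$ such that
\[
\sum_{a\in\cA}w_a\,g(a,\lambda)\le V(E,K)+\varepsilon\qquad\text{whenever }\real\lambda\le0 .
\]
\end{lem}

\pf (a) By symmetry it suffices to treat the points $a_j$. By (\ref{sep}), their imaginary parts are $\delta$-separated, with $\delta=(\beta-\alpha)/(4\nu)$. At most two of them are at distance less than $\delta$ from $\imag\lambda$. Since $\ell_j\le2\nu$, we have $|a_j-\lambda|\ge\gamma_j^2\ge\exp(-4\nu^{2/3})$. So these two points contribute at most $8\nu^{2/3}$ to the sum. The others contribute at most
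\[
2\sum_{k\ge1}\log^+\frac{\tau}{k\delta}\le\frac{2\tau}\delta .
\]

(b) Write $V=V(E,K)$. We first find a continuous probability density $\varphi$ on $K$ whose Green potential is everywhere at most $V+\varepsilon/2$.

The potential of the minimizing measure $\varrho$ is everywhere at most $V$ \cite[Ch.~II.5]{st}. For small $\kappa>0$ and $|x|\le1$, define a map $T_x$ near each segment of $K$: contract by $1-\kappa$ about the midpoint, then translate by $\imath x\kappa(\beta-\alpha)/2$. Then $T_xK\subset K$. The function $g(s,t)+\log|s-t|$ is continuous near $K\times K$. Therefore $g(T_xs,T_xt)\le g(s,t)+o(1)$ there, uniformly as $\kappa\to0$. For small $\kappa$, the image of $\varrho$ under $T_x$ thus has potential at most $V+\varepsilon/2$ on $K$, and hence everywhere by the maximum principle. Averaging over $x$ against a continuous density that vanishes at $\pm1$ gives $\varphi$.

Take $w_a$ proportional to $\varphi(\imath\imag a)$. Blocks of $\nu$ consecutive terms of $\{j\sqrt2\}$ become equidistributed as $\nu\to\infty$, uniformly in the starting index. Also $\real a\le\exp(-2\nu^{2/3})$ on $\cA$. Hence $\sum w_a\delta_a$ tends weakly to the measure with density $\varphi$, and $w_a\le C\|\varphi\|_\infty/\nu$ for large $\nu$.

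Let $N$ be a compact neighborhood of $K$ disjoint from $E$. The kernel
\[
g_\tau(a,\lambda)=g(a,\lambda)-\log^+(\tau/|a-\lambda|)
\]
is continuous on $N\times\Ch$, and $g_\tau\le g$. So $\sum w_ag_\tau(a,\lambda)\le V+\varepsilon/2+o(1)$ as $\nu\to\infty$, uniformly in $\lambda$. By (a), the remaining part of the sum is at most $C\|\varphi\|_\infty(\tau+\nu^{-1/3})$. Choose $\tau$ small and then $\nu$ large. $\Box$

\subsection{The number of interpolation conditions}

Let $N_r(d)$ be the supremum of the number of zeros of $G-G_r$ in $\Omega_d$, over all stable $G_r$ of order at most $r$. Zeros are counted with multiplicity and may lie at $\infty$. So $N_r(d)$ covers Lagrange and Hermite interpolation as well as the matching of Markov parameters. The points may be chosen anew for each $r$, with full knowledge of $G$.

\begin{thm}\label{thm:interp}
(a) For $G=G^{(\infty)}$ and every $d>0$,
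\[
\lim_{r\to\infty}N_r(d)/r=1 .
\]
(b) Let $d,\theta>0$. For every sufficiently large finite $\ell$, the exponentially stable system $G=G^{(\ell)}$ satisfies $N_r(d)\le(1+\theta)r$ for all large $r$.
\end{thm}

\pf Fixing a stable denominator shows that $N_r(d)\ge r$. Both parts therefore follow once we prove
\begin{equation}\label{count}
N_r(d)\le r+C\eta r .
\end{equation}
We may assume $d<\alpha$. Apply Lemma~\ref{lem:split} with $d/2$ in place of $d$. Let $\Gamma=\partial\Omega_{d/2}$, oriented positively around $K$. For large $\nu$, the points of $\cA$ lie inside $\Gamma$.

Let $G_r$ be stable of order at most $r$. Let $Q$ be the product of the denominators of $U$ and $G_r$, and put $M=\deg Q\le r+C\eta r$. Suppose that $G-G_r$ has $M+1$ zeros in $\Omega_d$. Let $\chi$ be the monic polynomial whose zeros are the finite ones among these $M+1$.

The function $Q(G-G_r)/\chi$ is holomorphic on $\Omega_{d/2}$ and is $O(1/s)$ at $\infty$. Its Cauchy integral over $\Gamma$ therefore vanishes inside $\Gamma$. On the other hand, $Q(U-G_r)/\chi$ is holomorphic inside and on $\Gamma$. At $a\in\cA$ its value is $c_aQ'(a)/\chi(a)$, because $G_r$ has no pole there. Since $G=U+\Delta$, we obtain
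\begin{equation}\label{hermite}
c_a=-\frac1{2\pi\imath}\int_\Gamma\frac{Q(s)}{(s-a)Q'(a)}\,\frac{\chi(a)}{\chi(s)}\,\Delta(s)\,ds .
\end{equation}

The zeros of $\chi$ are at distance at least $d/2$ from $\Gamma$, so $|\chi(a)/\chi(s)|\le C^{M+1}$ on $\Gamma$. The first quotient in (\ref{hermite}) is the product of $(s-\lambda)/(a-\lambda)$ over the zeros $\lambda\ne a$ of $Q$. Each factor has modulus at most $1+C/|a-\lambda|$. Taking logarithms and using Lemma~\ref{lem:split} gives
\[
-C\eta r\le Cr-\frac r{2\eta}+\sum_{\lambda\ne a}\log^+\frac1{|a-\lambda|}.
\]

Now average over $a\in\cA$. Each stable $\lambda$ contributes at most $C$, by Lemma~\ref{lem:spread}(a) with $\tau=1$. The unstable $\lambda$ are poles of $U$. Together they contribute at most $Cr^{2/3}\log r$, by Lemma~\ref{lem:split}(ii). We conclude that $r/(2\eta)\le Cr$, which is false when $\nu$ is large. This proves (\ref{count}). $\Box$

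\medskip
For example, a stable realization of the first $N$ moments of $G^{(\infty)}$ at $0$, or of its first $N$ Markov parameters, needs $N-o(N)$ states as $N\to\infty$. Also, for all large $r$, every model of order $r$ that meets $2r$ conditions in $\Omega_d$ is unstable. In this sense the share of $r$ points that W-IRKA makes available to the weight cannot be enlarged in general.

\subsection{The optimal weighted error}\label{sec:rate}

Theorem~\ref{thm:interp} leaves open the possibility that models which do not interpolate could do better. We now rule this out.

\begin{thm}\label{thm:rate}
Let $E$ be a band disjoint from $K$, and let $W$ be a weight on $E$.

(a) For $G=G^{(\infty)}$,
\[
\lim_{r\to\infty}(\Est_r)^{1/r}=e^{-V(E,K)},\qquad \lim_{r\to\infty}(\Efr_r)^{1/r}=0 .
\]

(b) Let $\theta>0$. For every sufficiently large finite $\ell$, the exponentially stable system $G=G^{(\ell)}$ satisfies, for all large $r$,
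\[
\Est_r\ge e^{-(1+\theta)V(E,K_\ell)\,r},\qquad \Efr_{\lfloor\theta r\rfloor}\le e^{-r/\theta}.
\]
\end{thm}

\pf Write $V=V(E,K)$, and apply Lemma~\ref{lem:split} with $d=\dist(E,K)$. The model $U$ has order at most $C\eta r$ and error at most $Ce^{-r/(2\eta)}$. This proves both statements about $\Efr$.

\emph{Lower bound.} Let $G_r$ be stable of order at most $r$, and put $D=U-G_r$. This proper rational function has no poles on $E$, and it has residue $c_a$ at each $a\in\cA$. The function
\[
v(s)=\log|D(s)|-\sum_\lambda g(s,\lambda),
\]
summed over the poles of $D$ with multiplicity, is subharmonic in $\Ch\setminus E$. It is bounded above and has boundary values $\log|D|$. Thus $v(a)\le\int_E\log|D|\,d\mathfrak h_a$, where $\mathfrak h_a$ is harmonic measure. Near $K$ we have $g(s,a)=-\log|s-a|+O(1)$. Therefore
\begin{equation}\label{pj}
\log c_a\le C+\sum_{\lambda\ne a}g(a,\lambda)+\int_E\log|D|\,d\mathfrak h_a\qquad(a\in\cA).
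\end{equation}

For $a$ near $K$, the density of $\mathfrak h_a$ is at most a constant times the inverse square root of the distance to the endpoints of $E$. So it is bounded in $L^{4/3}(E)$. H\"older's inequality gives $\int_E|\log|W||\,d\mathfrak h_a\le C$. Jensen's and H\"older's inequalities then give
\[
\int_E\log|D|\,d\mathfrak h_a\le C+2\log\int_E|DW|^{1/2}\,d\mathfrak h_a\le C+\log\|D\|_{E,W}.
\]

Fix $\varepsilon\in(0,1)$ and average (\ref{pj}) with the weights of Lemma~\ref{lem:spread}(b). There are at most $r+C\eta r$ stable poles, and each contributes at most $V+\varepsilon$. The unstable poles together contribute at most $Cr^{2/3}\log r$. By (\ref{small}) and Lemma~\ref{lem:split}(ii),
\[
\log\|D\|_{E,W}\ge-(V+\varepsilon+C\eta)\,r .
\]
For large $\nu$, the norm $\|\Delta\|_{E,W}\le Ce^{-r/(2\eta)}$ is less than half of this lower bound for $\|D\|_{E,W}$. Since $G-G_r=D+\Delta$,
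\begin{equation}\label{lower}
\Est_r\ge\tfrac12\,e^{-(V+\varepsilon+C\eta)r}.
\end{equation}

If $\ell=\infty$, then $\eta\to0$, and so $\liminf(\Est_r)^{1/r}\ge e^{-V}$. If $\ell$ is finite, $K_\ell$ lies within distance $2\gamma_\ell$ of $K$. Capacity is continuous along decreasing sequences of compact sets, so $\liminf_{\ell\to\infty}V(E,K_\ell)\ge V$. Thus (\ref{lower}) also gives (b).

\emph{Upper bound in (a).} We follow Walsh's argument, keeping the poles stable. Let $u$ be the Green potential of the minimizing measure on $K$. It is continuous, and equals $0$ on $E$ and $V$ on $K$. Discretizing the equilibrium measures of the condenser gives rational functions $\phi_k$, with $k$ zeros on $E$ and $k$ poles on $K$, such that
\[
\limsup_{k\to\infty}\max_E|\phi_k|^{1/k}\le1,\qquad |\phi_k|^{1/k}\to e^{u}\ \text{ locally uniformly off }E\cup K;
\]
see \cite{walsh,bagby,st}. For even $k$ they can be taken real, by symmetry. Move each pole a distance $1/k$ to the left. This preserves both limits and makes $\phi_k$ stable.

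Let $\Gamma$ be the boundary of a small symmetric neighborhood of $K$, chosen so that it avoids the poles of $G$ and $u\ge V-\varepsilon$ on $\Gamma$. Write $G=G_0+G_1$, where $G_0$ is the sum of the finitely many principal parts at poles outside $\Gamma$. The function
\[
S_k(s)=\frac1{2\pi\imath}\int_\Gamma\Big(1-\frac{\phi_k(s)}{\phi_k(t)}\Big)\frac{G_1(t)}{s-t}\,dt
\]
is real, stable and strictly proper, of order at most $k$. Cauchy's formula gives
\[
\max_E|G_1-S_k|\le C_\Gamma\,\frac{\max_E|\phi_k|}{\min_\Gamma|\phi_k|}.
\]
The model $G_0+S_k$ is stable, and the order of $G_0$ does not depend on $k$. Hence $\limsup(\Est_r)^{1/r}\le e^{-V+\varepsilon}$, and $\varepsilon$ is arbitrary. $\Box$

\medskip
The upper bound applies to every real $G$ that is meromorphic off $K$, vanishes at $\infty$, and has only stable poles. So $e^{-V(E,K)}$ is the exact worst-case rate for this class, even when the orders may be selected freely.

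Parts (a) of Theorems~\ref{thm:interp} and~\ref{thm:rate} also hold for $H+\epsilon G^{(\infty)}$, where $\epsilon\neq0$ is real and $H$ is any real, stable, strictly proper rational function. Indeed, subtracting $H$ changes orders by a bounded amount. Systems with these properties are therefore dense among the real systems in $\cHtwo$.

\subsection{What a stability margin restores}

For a compact set $F$ in the open left half plane, define $V_0(F)$ like $V(E,F)$, but with the Green function of the left half plane. This is Walsh's exponent for the unweighted problem, and it is positive.

\begin{thm}\label{thm:damp}
Let $G$ be real, zero at $\infty$, and holomorphic outside a compact subset $F$ of the open left half plane. For every band $E$ and every weight on $E$,
\[
\liminf_{r\to\infty}(\Est_r)^{1/r}\le e^{-V(E,F)-V_0(F)}.
\]
\end{thm}

The proof combines the one-sided weighted truncation of Enns \cite{enns} with Parfenov's idea of estimating products of singular values \cite{parf}.

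\medskip
\pf Enlarge $F$ to a compact neighborhood $F'$ in the open left half plane, with smooth boundary. Choose $s_0>0$ with $-s_0\notin F'$, and put
\[
z=\frac{s_0-s}{s_0+s},\qquad f(z)=(s+s_0)G(s).
\]
Let $E'$ and $\Gamma$ be the images of $E$ and $\partial F'$. It suffices to approximate $f$ in $L^2(E')$ by real rational functions of degree at most $r$ with no poles in $|z|\le1$. Division by $s+s_0$ then gives stable models of order at most $r+1$.

On the Hardy space $H^2$ of the disc, let $A$ be the backward shift and let $b=Af$. For $|z|\le1$, define $x(z)\in H^2$ by
\[
x(z)(y)=z\,\frac{f(y)-f(z)}{y-z}.
\]
Then $x=z(Ax+b)$ and $f(z)=f(0)+x(z)(0)$.

Let $\Pi$ be an orthogonal projection of rank $r$. Suppose $\Pi Av=\lambda v$ with $|\lambda|\ge1$. Since $A$ is a contraction, this forces $Av=\lambda v$. Then $v=0$, because $A^kv\to0$. So the equation $x_r=z\Pi(Ax_r+b)$ has a unique solution for $|z|\le1$. The function $f_r(z)=f(0)+x_r(z)(0)$ has degree at most $r$ and no poles in the closed disc.

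Let $|z|=1$ and $e=x(z)-x_r(z)$. Then $\Pi e=z\Pi Ae$, and hence
\[
|f(z)-f_r(z)|^2=\|e\|^2-\|Ae\|^2\le\|e\|^2-\|\Pi e\|^2=\|(I-\Pi)x(z)\|^2 .
\]
Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of the operator $X:L^2(E')\to H^2$ given by $X\psi=\int_{E'}x(z)\psi(z)\,|dz|$. Take $\Pi$ to project on $r$ leading left singular vectors, which can be chosen real by symmetry. Integrating gives
\begin{equation}\label{tail}
\|f-f_r\|_{L^2(E')}^2\le\sum_{j>r}\sigma_j^2 .
\end{equation}

With a suitable orientation of $\Gamma$,
\[
x(z)(y)=\frac z{2\pi\imath}\int_\Gamma\frac{f(t)\,dt}{(t-y)(t-z)}.
\]
So, up to bounded multipliers, $X$ is a product of two Cauchy operators: $X_1$ from $L^2(E')$ to $L^2(\Gamma)$, and $X_0$ from $L^2(\Gamma)$ to $H^2$.

If $\phi$ is rational of degree $j$, the kernel $(1-\phi(z)/\phi(t))/(t-z)$ has rank at most $j$. Hence $\sigma_{j+1}(X_1)$ is at most a constant times $\max_{E'}|\phi|/\min_\Gamma|\phi|$. The same holds for $X_0$, with the closed disc in place of $E'$. For a condenser, the $j$th root of the least such ratio tends to $e^{-V}$ \cite{gonchar}, and $V$ is M\"obius invariant. Thus
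\[
\limsup_j\sigma_j(X_1)^{1/j}\le e^{-V(E,F')},\qquad \limsup_j\sigma_j(X_0)^{1/j}\le e^{-V_0(F')}.
\]
Horn's inequality gives $\prod_{j\le k}\sigma_j\le B^k\prod_{j\le k}\sigma_j(X_0)\sigma_j(X_1)$ for a constant $B$. It follows that
\[
\liminf_j\sigma_j^{1/j}\le e^{-V(E,F')-V_0(F')}.
\]
Also $\sigma_j=O(e^{-cj})$ for some $c>0$. So the right side of (\ref{tail}) is at most $r^2\sigma_{r+1}^2+O(e^{-cr^2})$. This proves the claim for $F'$. Now let $F'$ shrink to $F$. $\Box$

\medskip
Consequently $\theta$ cannot be replaced by $0$ in the lower bound of Theorem~\ref{thm:rate}(b). The exponent $V+V_0$ has one term from the band and one from the unweighted problem, in parallel with the two groups of points in W-IRKA. It is asymptotically sharp for light damping, by Theorem~\ref{thm:rate}(b). If instead $F$ is a disc shrinking to a stable point, then $V_0/V\to1$, and almost all of the factor two in (\ref{classical}) returns.

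\section{Finite-dimensional examples}

The effect does not depend on infinite order or on ideal band-pass weights. It also occurs in the setting of \cite{abga}, at all orders from a fixed threshold up to a fixed fraction of the full order.

\begin{cor}\label{cor:finite}
Let $E$ be a band disjoint from $K$, and let $d,\theta>0$. There are constants $r_0$ and $B$ with the following property. For every $R\ge r_0$ there are a real stable system $G$ of order at most $BR$, with poles within distance $\theta$ of $K$, and a real rational $W\in\cHinf$, such that for $r_0\le r\le R$:
\begin{enumerate}
\item[(i)] no stable $G_r$ of order at most $r$ meets more than $(1+\theta)r$ interpolation conditions in $\Omega_d$;
\item[(ii)] every such $G_r$ has $\|(G-G_r)W\|_{\cHtwo}\ge e^{-(1+\theta)V(E,K)r}$;
\item[(iii)] some unstable model of order at most $\theta r$ has $W$-weighted $L^2$ error at most $e^{-r/\theta}$ over the whole imaginary axis.
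\end{enumerate}
Moreover, $G$ stabilizes a plant $P$ for which $W=P(1+PG)^{-1}$.
\end{cor}

\pf Take $\ell$ finite and large. In (\ref{system}), keep only the indices $j<j_0(R)+\ell$, where $j_0(R)$ is the value of $j_0$ for $r=R$. By (\ref{size}), the resulting system has order at most $C\sqrt\ell\,e^{\sqrt\ell}R$.

For $r\le R$, every block that contributes to $\cA$ is kept. So Lemma~\ref{lem:split} holds with the same proof, once the omitted indices are deleted from $U$ and $\Delta$. Hence (\ref{count}) and (\ref{lower}), with the weight $1$ on $E$, hold with thresholds independent of $R$. This gives (i). It also gives (ii) for any $W$ with $|W|\ge1$ on $E$.

By Weierstrass approximation and spectral factorization, there are real rational $W_k\in\cHinf$ with $|W_k|\le2$ on the axis, $|W_k|\ge1$ on $E$, and $W_k\to0$ at every other point of the axis. Each of the finitely many functions $G-U$ is square integrable on the axis. By dominated convergence, its $W_k$-weighted norm has upper limit at most $2\|G-U\|_{E,1}\le Ce^{-r/(2\eta)}$. So (iii) holds for $W=W_k$ with $k$ large.

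Finally, let $P=W/(1-GW)$. Then $P(1+PG)^{-1}=W$ and $(1+PG)^{-1}=1-GW$. Since $G$ and $W$ are stable, so are all closed-loop transfer functions. $\Box$

\section{Conclusions}

We have constructed a stable, lightly damped system for which stable models of order $r$ meet only $r+o(r)$ interpolation conditions away from the resonant frequencies. On every band away from those frequencies, the best stable models converge at the rate already attained with fixed poles. Neither a better choice of points nor a better choice of order changes this, although unstable models of order $o(r)$ are far more accurate.

With a positive stability margin, the exponent $V+V_0$ is always available along a subsequence. We have not determined the exact worst-case exponent at a fixed positive margin.

\end{document}
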